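# LiGME Regularizers of Designated Isolated Minimizers under Overall Convexity

Claude

*Autonomous unpublished manuscript*

## – Exact Limits and Designs for Underdetermined Systems

**SUMMARY** A regularizer for discrete-valued signals should have isolated local minimizers at the candidate vectors and should keep the least squares cost convex. For the Linearly involved Generalized Moreau Enhanced (LiGME) regularizer of Shoji, Yata, Kume and Yamada, the first property is known only for scalar tuning matrices. These satisfy the overall convexity condition only if the measurement matrix has full column rank. We treat every measurement matrix and every real alphabet. Among all convexity-preserving enhancements of the sum-of-absolute-values regularizer, we find the largest set of isolated local minimizers and attain it with an explicit matrix. For generic data and suitable weights, this set has the cardinality of a Hamming ball whose radius is the rank. With a nonseparable seed, we show that all candidates, and no other points, can be made local minimizers if and only if the measurement matrix is injective on the candidates. For Gaussian channels with enough measurements, the proposed enhancement designates almost every candidate, whereas the earlier convexity-preserving tuning designates an exponentially small fraction.

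**key words:** LiGME regularizer, isolated local minimizer, overall convexity, discrete-valued signal estimation, underdetermined system

## 1. Introduction

Symbol detection in multi-antenna communication and the reconstruction of images with few gray levels share the following form.

**Problem 1** (Finite-alphabet estimation). Let $\mathfrak A=\{a_1<\dots<a_L\}\subset\mathbb R$ with $L\ge2$, and let $A\in\mathbb R^{M\times N}$ be nonzero. Estimate $x^\star\in\mathfrak A^N$ from $y=Ax^\star+\varepsilon$, where $\varepsilon$ is noise.

We call the vectors in $\mathfrak A^N$ *candidates*. A common substitute for exhaustive search is to minimize
$$J_\Theta(x):=\tfrac12\|y-Ax\|^2+\mu\Theta(x),\qquad\mu>0,\tag{1}$$
and to round the result. Two properties are wanted. The candidates should be isolated local minimizers of $\Theta$, in which case we call them *designated*. The cost $J_\Theta$ should be convex.

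The sum-of-absolute-values (SOAV) regularizer [2], [3] is
$$\Theta_{\rm SOAV}(x):=\sum_{n=1}^Nf_n(x_n),\qquad f_n(t):=\sum_{l=1}^L\omega_{l,n}|t-a_l|,\tag{2}$$
where $\omega_{l,n}>0$ and $\sum_l\omega_{l,n}=1$. Being convex, it designates at most one point. Nikolova [4] obtained both properties for $L=2$ and $A$ of full column rank. Using the Generalized Moreau Enhancement (GME) of [5], [6], Shoji et al. [1] introduced
$$\Theta_{\rm LiGME}(x):=\sum_{l=1}^L(\|\cdot\|_{\omega_l;1})_{B_l}(x-a_l\mathbf 1),\qquad\|z\|_{\omega_l;1}:=\sum_n\omega_{l,n}|z_n|.\tag{3}$$
Their main theorem [1, Thm. 1] states that the isolated local minimizers of (3) are exactly the candidates if $B_l=bI$ and $b^2>2\omega_{\max}/d$. Here $d$ is the smallest gap in $\mathfrak A$.

For these matrices the overall convexity condition reads $\mu Lb^2I\preceq A^\top A$, which excludes every underdetermined system. To retain convexity, [1] uses
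$$B_l=\sqrt{\gamma_l/\mu}\,A,\qquad\textstyle\sum_l\gamma_l\le1,\tag{4}$$
for which the evidence of designation is numerical. We know of no later extension of the theorem.

In this paper we determine what can be designated under convexity, for every $A$.

- Theorem 1 characterizes the isolated local minimizers for arbitrary GME matrices. For $B_l=bI$, it lowers the threshold on $b^2$ by a factor of two, and by a factor of six for uniform weights. Both new constants are optimal.
- Theorem 2 finds the largest set designated by any convexity-preserving enhancement of (2), together with an enhancement attaining it. Theorem 3 counts this set.
- Theorem 4 goes beyond that limit by changing the seed. The full conclusion of [1, Thm. 1] is compatible with convexity exactly when $A$ is injective on $\mathfrak A^N$.
- Theorem 5 separates the proposed enhancement from (4) for Gaussian channels.

Several ingredients have precedents. Algebraic designs of GME matrices, aimed at convexity, are given in [6], [7]. Subtracting a smoothed function other than the envelope of the seed is studied in [8], [9]. The ratio $1-1/L$ that appears below is known as the noiseless recovery threshold of linear programming relaxations [10]–[12]. Our count is a hyperplane arrangement argument in the manner of [13], and the same upper bound is used for fixed points of low-rank networks in [14]. The seed in Theorem 4 is modeled on the quadratic envelope [15], here with a degenerate metric. Its size reflects the enumeration of $N-\operatorname{rank}A$ symbols, as in [16]. Theorem 5(b) uses the leave-one-out method (see, e.g., [17]).

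**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the all-one vector, and $t_+:=\max\{t,0\}$. The matrix $A$ has columns $A_n$, rank $r$ and least nonzero singular value $\sigma_r$. The extreme weights are $\omega_{\min}$ and $\omega_{\max}$. The Huber function $H_\rho(t):=\min_v[|v|+(t-v)^2/(2\rho)]$ satisfies $H_\rho'(t)=\operatorname{sgn}(t)\min\{1,|t|/\rho\}$ and $H_\rho(t)\ge(|t|-\rho/2)_+$.

## 2. Preliminary

### 2.1 Local minimizers and slopes of the SOAV regularizer

**Definition 1** (Isolated local minimizer). A local minimizer of $\Theta:\mathbb R^N\to\mathbb R$ is *isolated* if some neighborhood of it contains no other local minimizer. The set of such points is denoted by $\operatorname{Iso}(\Theta)$.

An isolated local minimizer is strict, since a nearby point with the same value would also be a local minimizer.

The successive slopes of $f_n$ are
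$$c_{k,n}:=\sum_{l\le k}\omega_{l,n}-\sum_{l>k}\omega_{l,n}\qquad(k=0,\dots,L).$$
For a candidate $x$ with $x_n=a_k$, put $m_n:=\sum_l\omega_{l,n}\operatorname{sgn}(a_k-a_l)$ and $w_n:=\omega_{k,n}$. Then $m_n-w_n=c_{k-1,n}$ and $m_n+w_n=c_{k,n}$.

**Definition 2** (Cells and certified candidates). For a candidate $x$ and $\eta\in(0,1]$, let
$$\mathcal K(x):=\{p:|p_n-m_n|<w_n\ \forall n\},\qquad\mathcal K_\eta(x):=\{p:|p_n-m_n|\le(1-\eta)w_n\ \forall n\}.$$
Let $\mathcal R(A)$, respectively $\mathcal R_\eta(A)$, be the set of candidates $x$ for which $\mathcal K(x)$, respectively $\mathcal K_\eta(x)$, meets $\operatorname{ran}A^\top$.

Thus $\mathcal R(A)$ consists of the candidates that have a strict dual certificate for noiseless SOAV minimization. By finiteness, $\mathcal R_\eta(A)=\mathcal R(A)$ for all small $\eta$.

### 2.2 Brief review of the LiGME model

**Definition 3** (LiGME regularizer [6]). Let the *seed* $\Psi$ be a real-valued coercive convex function on a Euclidean space, and let $\mathfrak L$ and $B$ be matrices. The GME of $\Psi$ is
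$$\Psi_B(z):=\Psi(z)-\min_v\big[\Psi(v)+\tfrac12\|B(z-v)\|^2\big].$$
The LiGME regularizer is $\Theta=\Psi_B\circ\mathfrak L=\Psi\circ\mathfrak L-S$, where
$$S(x):=\min_v\big[\Psi(v)+\tfrac12\|B(\mathfrak Lx-v)\|^2\big].\tag{5}$$
We call $\Theta$ an *enhancement of SOAV* if $\Psi\circ\mathfrak L=\Theta_{\rm SOAV}$.

The regularizer (3) is an enhancement of SOAV with block diagonal $B$ [1, Lemma 3].

The function $S$ is convex and bounded below. Freezing a minimizer $v$ in (5) gives a smooth majorant that touches $S$ at $x$. Hence $S$ is differentiable at $x$, with the gradient of that majorant. By convexity, $\nabla S$ is continuous.

**Fact 1** (Overall convexity condition [6, Prop. 1]). The cost $J_{\Psi_B\circ\mathfrak L}$ is convex if
$$\mu\,\mathfrak L^\top B^\top B\mathfrak L\preceq A^\top A.\tag{6}$$

## 3. Proposed LiGME regularizers under overall convexity

### 3.1 Isolated local minimizers for arbitrary GME matrices

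We first remove all restrictions on the GME matrix.

**Theorem 1** (Exact designation criterion).

(a) Every enhancement $\Theta$ of SOAV satisfies
$$\operatorname{Iso}(\Theta)=\{x\in\mathfrak A^N:\nabla S(x)\in\mathcal K(x)\}.$$

(b) For (3) with $B_l=bI$ and $b>0$, we have $\operatorname{Iso}(\Theta_{\rm LiGME})=\mathfrak A^N$ if and only if
$$\Big|\sum_{l\ne k}\operatorname{sgn}(k-l)\big(\omega_{l,n}-b^2|a_k-a_l|\big)_+\Big|<\omega_{k,n}\quad\text{for all }k,n.\tag{7}$$

(c) Condition (7) holds if $b^2\ge\omega_{\max}/d$. For uniform weights it holds if $b^2>\omega_{\max}/(3d)$, and for every $b>0$ when $L=2$. Neither of the constants $1$ and $1/3$ can be lowered in general.

*Proof.* See Appendix B.

### 3.2 Proposed enhancement of the SOAV regularizer

By Theorem 1, we must keep $\nabla S(x)$ off the boundary of $\mathcal K(x)$. To this end we split each absolute value in (2) into three copies and smooth them at different scales. Choose $\eta\in(0,1]$, and set
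$$(\theta_1,\theta_2,\theta_3):=(1-\eta/2,\ \eta/4,\ \eta/4),\qquad0<\rho_1\le\rho_2\le\rho_3:=d/2.$$
On $\mathbb R^{3LN}$, indexed by $(i,l,n)$, define
$$(\mathfrak Lx)_{i,l,n}:=x_n,\qquad\Psi(v):=\sum_{i,l,n}\theta_i\omega_{l,n}|v_{i,l,n}-a_l|,\qquad D:=\operatorname{diag}(\theta_i\omega_{l,n}/\rho_i),$$
$$B:=\Big(D-D\mathfrak L\big(\mathfrak L^\top D\mathfrak L+\mu^{-1}A^\top A\big)^{-1}\mathfrak L^\top D\Big)^{1/2}.\tag{8}$$
The matrix under the root is positive semidefinite by (10) below. The resulting multiscale enhancement of SOAV is denoted by $\Theta_{\rm ms}:=\Psi_B\circ\mathfrak L$.

The first scale preserves the kinks of (2), and the third keeps the gradient inside the cell. The second is needed only in Section 4. Since $\Psi$ is a shifted weighted $\ell_1$-norm, the algorithm of [1, Prop. 1] applies unchanged.

**Theorem 2** (The largest designated set).

(a) If $\Theta$ is any enhancement of SOAV and $J_\Theta$ is convex, then $\operatorname{Iso}(\Theta)\subset\mathcal R(A)$.

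(b) $\Theta_{\rm ms}$ satisfies (6) for all values of the parameters. Suppose that
$$N(\rho_1+\mu/\sigma_r^2)\le\eta\,\omega_{\min}d/4.\tag{9}$$
Then $\mathcal R_\eta(A)\subset\operatorname{Iso}(\Theta_{\rm ms})$. Moreover, each $x^\star\in\mathcal R_\eta(A)$ is the unique minimizer of $J_{\Theta_{\rm ms}}$ whenever $\|A^\top\varepsilon\|_\infty<\mu\eta\omega_{\min}/8$.

(c) If $\eta$ is sufficiently small and (9) holds, then $\operatorname{Iso}(\Theta_{\rm ms})=\mathcal R(A)$.

*Proof.* See Appendix C.

To count $\mathcal R(A)$, put
$$V_N(j):=\sum_{k=0}^j\binom Nk(L-1)^k.$$
For $s\in(0,1]$, obtain weights $\omega^{(s)}$ by multiplying all weights by $s$ and adding $(1-s)/2$ to those of $a_1$ and $a_L$. On the box $[a_1,a_L]^N$, this changes (2) only by the factor $s$ and an additive constant.

**Theorem 3** (Number of designated candidates).

(a) We have $|\mathcal R(A)|\le V_N(r)$. Furthermore, $\mathcal R(A)=\mathfrak A^N$ if and only if $r=N$.

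(b) Suppose that any $r$ columns of $A$ are linearly independent. For every $\omega$ and all sufficiently small $s$, the weights $\omega^{(s)}$ give $|\mathcal R(A)|\ge V_N(r-1)$. For Lebesgue almost every $\omega$ and all sufficiently small $s$, they give $|\mathcal R(A)|=V_N(r)$.

*Proof.* See Appendix D.

**Remark 1** (A sharp threshold). The ratio $V_N(j)/L^N$ is the probability that a binomial variable with parameters $(N,1-1/L)$ is at most $j$. Hoeffding's inequality therefore gives the following for $t>0$.

- If $r/N\le1-1/L-t$, no convexity-preserving enhancement of SOAV designates more than a fraction $e^{-2t^2N}$ of the candidates.
- If $r/N\ge1-1/L+t$ and $A$ is as in (b), then $\Theta_{\rm ms}$ with suitable parameters designates at least a fraction $1-e^{-2t^2N}$.

For example, the 4-QAM experiment of [1] has real size $70\times100$, with $L=2$ and uniform weights. For any matrix of that size in general position, more than $99.9\%$ of the candidates can be designated.

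### 3.3 Proposed regularizer designating every candidate

When $r<N$, Theorems 2 and 3 show that every convexity-preserving enhancement of SOAV misses some candidate. We now remove this obstruction by adding one convex term.

After renumbering the coordinates, choose $U$ such that $[I_r\ U]$ has the same kernel as $A$. Put $\mathcal C:=[a_1,a_L]^N$ and $G:=b[I_r\ U]$, with $b>0$ so small that
$$\mu G^\top G\preceq A^\top A,\qquad\|G^\top G(x-x')\|_\infty<1\quad(x,x'\in\mathcal C).$$
Define
$$q(x):=\tfrac14\|G(x-a_1\mathbf 1)\|^2+\tfrac14\|G(x-a_L\mathbf 1)\|^2,$$
$$\Gamma(x):=\min_\pi\big[\mathbb E_\pi q(\xi)+\|x-\mathbb E_\pi\xi\|_1\big],$$
where $\pi$ ranges over the probability distributions of a vector $\xi\in\mathfrak A^N$. Finally, set
$$\Theta_{\rm all}(x):=\Gamma(x)-\min\Gamma+\tfrac12(\|\cdot\|_1)_G(x-a_1\mathbf 1)+\tfrac12(\|\cdot\|_1)_G(x-a_L\mathbf 1).$$

**Theorem 4** (Designation of all candidates). Fix any $\mu>0$. The following are equivalent.

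(a) $A$ is injective on $\mathfrak A^N$.

(b) Some function $\Theta$ makes $J_\Theta$ convex and has $\operatorname{Iso}(\Theta)=\mathfrak A^N$.

(c) $\Theta_{\rm all}$ is an LiGME regularizer satisfying (6), and its sets of local, isolated local and global minimizers all equal $\mathfrak A^N$.

Moreover, $\Gamma$ is the value of a linear program with $O(NL^{N-r+1})$ variables and constraints.

*Proof.* See Appendix E.

**Remark 2** (Scope and cost). Condition (a) holds for almost every $A$, even when $M=1$. Statement (c) also excludes the plateaus of non-isolated local minimizers that occur in the setting of [1, Thm. 1]. For a fixed alphabet, the linear program has polynomial size when $N-r=O(\log N)$. Its size is exponential when $N-r$ is proportional to $N$, and in that regime $\Theta_{\rm ms}$ is the tractable choice.

## 4. An application to MIMO detection with Gaussian channels

For a given matrix, Theorem 2(c) may require very small $\eta$ and $\mu$. For Gaussian channels, much milder parameters suffice to designate almost all candidates.

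Fix $\delta>0$ and let $M=\lceil\delta N\rceil$. Let $A$ have independent $\mathcal N(0,1/M)$ entries, and let $x^\star$ be uniform on $\mathfrak A^N$ and independent of $A$. The weights do not depend on $n$ or $N$. Below, $c$ and $C$ denote positive constants independent of $N$ and $\mu$.

**Theorem 5** (Comparison of the two tunings).

(a) Fix $t_0>0$. In (3), let $B_L=\sqrt t\,A$ with a deterministic $t\ge t_0$, and let the other $B_l$ be arbitrary. Then, uniformly in $t$,
$$\mathbb P\{x^\star\in\operatorname{Iso}(\Theta_{\rm LiGME})\}\le Ce^{-cN}.$$

(b) Let $1-1/L<\delta<1$. There are constants $s,\eta,\kappa,\mu_0$ with the following property. For $\mu\le\mu_0$, build $\Theta_{\rm ms}$ with the weights $\omega^{(s)}$ and the scales $\rho_1=\mu$, $\rho_2=\kappa\mu$. Then, with probability at least
$$1-Ce^{-cN}-2Ne^{-c/\mu^2},$$
the vector $x^\star$ belongs to $\operatorname{Iso}(\Theta_{\rm ms})$ and is the unique minimizer of $J_{\Theta_{\rm ms}}$ for all noise with $\|A^\top\varepsilon\|_\infty<c\mu$.

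*Proof.* See Appendix F.

Part (a) covers the tuning (4) with fixed $\gamma_L>0$ and bounded $\mu$, at every ratio $\delta$. In part (b), the probability tends to one already when $\mu$ is a small multiple of $1/\sqrt{\log N}$. By Remark 1, the ratio $1-1/L$ cannot be lowered for any convexity-preserving enhancement of SOAV.

## 5. Conclusion

We determined which candidates can be designated while the least squares cost stays convex. For enhancements of SOAV the answer is $\mathcal R(A)$, and the matrix (8) attains it. For general seeds, all candidates can be designated exactly when their noiseless observations are distinct. Our results concern real alphabets, so the deterministic ones cover square QAM through its real representation, but not general PSK. Whether the exponential dependence on $N-r$ in Theorem 4 can be avoided remains open.

## Appendix A: Known facts

Here $A$ is the Gaussian matrix of Section 4.

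**Fact 2** (Gaussian matrices [18, Ch. 9]). There are positive constants $\alpha,c,C$, depending only on $\delta$, such that the following hold with probability at least $1-Ce^{-cN}$.

(a) $\|A\|\le C$.

(b) If $\delta<1$, then $\sigma_r\ge c$.

(c) $\|Ah\|\ge\|h\|/2$ for every $h$ with at most $\alpha N$ nonzero entries.

**Fact 3** (Kinematic bound [19, Thm. I and Prop. 2.4]). Let $\mathcal D\subset\mathbb R^N$ be a closed convex cone with polar $\mathcal D^\circ$, and let $g$ be a standard normal vector. If $t>0$ and $N>M\ge\mathbb E\operatorname{dist}^2(g,\mathcal D^\circ)+t$, then
$$\mathbb P\{\mathcal D\cap\ker A\ne\{0\}\}\le4e^{-t^2/(8N)}.$$

We also use the standard bounds $\mathbb P\{\chi_m^2\le m/2\}\le e^{-m/16}$ and $\sum_{k\le\alpha N}\binom Nk\le(e/\alpha)^{\alpha N}$ for $\alpha\in(0,1]$.

## Appendix B: Proof of Theorem 1

(a) Let $x\in\operatorname{Iso}(\Theta)$, and let $h$ be a positive or negative coordinate direction. The minimizer is strict, $\Theta_{\rm SOAV}$ is piecewise affine, and $S$ is convex. For small $t>0$ we therefore have
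$$0<\Theta(x+th)-\Theta(x)\le t\big[\Theta_{\rm SOAV}'(x;h)-\langle\nabla S(x),h\rangle\big].$$
So $\partial_nS(x)$ lies strictly between the left and right derivatives of $f_n$ at $x_n$. This forces $x_n\in\mathfrak A$ for every $n$, and $\nabla S(x)\in\mathcal K(x)$.

Conversely, let $x$ be a candidate with $\nabla S(x)\in\mathcal K(x)$. Then
$$\Theta(x+h)-\Theta(x)\ge\sum_n\big(w_n-|\partial_nS(x)-m_n|\big)|h_n|-o(\|h\|),\tag{B.1}$$
so $x$ is a local minimizer. By continuity, $\nabla S(x')\in\mathcal K(x)$ for all $x'$ near $x$. If such a point has $x_n'>x_n$, the left derivative of $f_n$ at $x_n'$ is at least $m_n+w_n>\partial_nS(x')$. Decreasing $x_n'$ then decreases $\Theta$. The case $x_n'<x_n$ is symmetric. Hence $x$ is isolated.

(b) Here $S(x)=\sum_{l,n}\omega_{l,n}H_{\omega_{l,n}/b^2}(x_n-a_l)$. At a candidate with $x_n=a_k$,
$$\partial_nS(x)=\sum_l\operatorname{sgn}(k-l)\min\{\omega_{l,n},\,b^2|a_k-a_l|\}.$$
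The sum in (7) is thus $m_n-\partial_nS(x)$, and (a) applies.

(c) If $b^2d\ge\omega_{\max}$, every term in (7) vanishes. For uniform weights $\omega$, put $t:=b^2d/\omega$. The terms with $l<k$ and those with $l>k$ have opposite signs. Each group has absolute sum at most $\omega\sum_{j=1}^{L-1}(1-jt)_+$. This is less than $\omega$ if $t>1/3$, and for every $t>0$ if $L=2$.

For an equispaced alphabet with uniform weights, $L\ge3$ and $t\le1/3$, the sum at $k=L$ is at least $\omega(2-3t)\ge\omega$. So (7) fails. Finally, take $L=2$, weights $(1-\beta,\beta)$ and $b^2d=t(1-\beta)$ with $t<1$. For small $\beta$ we have $(1-t)(1-\beta)\ge\beta$, so (7) fails at $k=2$. ∎

## Appendix C: Proof of Theorem 2

(a) Fix $x\in\mathbb R^N$ and $h\in\ker A$. The data term is constant on the line $x+\mathbb Rh$, so $\Theta$ is convex there. The line splits into finitely many intervals on which $\Theta_{\rm SOAV}$ is affine. On each of them $S=\Theta_{\rm SOAV}-\Theta$ is both convex and concave, hence affine.

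Since $S$ is differentiable, it is affine on the whole line. Since it is bounded below, it is constant there. Thus $\nabla S(x)\in\operatorname{ran}A^\top$, and Theorem 1(a) gives the claim.

(b) Minimizing a quadratic in $u$ shows that the matrix under the root in (8) has the quadratic form
$$\|Bz\|^2=\min_{u\in\mathbb R^N}\big[(z+\mathfrak Lu)^\top D(z+\mathfrak Lu)+\mu^{-1}\|Au\|^2\big].\tag{10}$$
Taking $z=\mathfrak Lx$ and $u=-x$ proves (6). Insert (10) into (5) and minimize over $v$ first. This gives $S(x)=\min_uQ_x(u)$, where
$$Q_x(u):=\sum_n\phi_n(x_n+u_n)+\frac{\|Au\|^2}{2\mu},\qquad\phi_n(t):=\sum_{i,l}\theta_i\omega_{l,n}H_{\rho_i}(t-a_l).$$
The function $Q_x$ is convex, differentiable and coercive. For any minimizer $u$, the touching-majorant argument of Section 2.2 gives $\partial_nS(x)=\phi_n'(x_n+u_n)$.

**Claim 1.** Let $x$ be a candidate, and suppose that a minimizer $u$ of $Q_x$ has $\|u\|_\infty\le d/4$. Then $x\in\operatorname{Iso}(\Theta_{\rm ms})$. Moreover, $x$ is the unique minimizer of $J_{\Theta_{\rm ms}}$ for $y=Ax+\varepsilon$ whenever $\|A^\top\varepsilon\|_\infty<\mu\eta\omega_{\min}/8$.

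*Proof of Claim 1.* Every letter other than $x_n$ is at distance more than $\rho_3$ from $x_n+u_n$. Hence
$$|\partial_nS(x)-m_n|=w_n\Big|\sum_i\theta_iH_{\rho_i}'(u_n)\Big|\le w_n\big(\theta_1+\theta_2+\tfrac12\theta_3\big)=w_n(1-\eta/8).$$
Theorem 1(a) gives the first assertion. By (B.1),
$$J_{\Theta_{\rm ms}}(x+h)-J_{\Theta_{\rm ms}}(x)\ge\big(\mu\eta\omega_{\min}/8-\|A^\top\varepsilon\|_\infty\big)\|h\|_1-o(\|h\|).$$
A strict local minimizer of a convex function is its unique minimizer. ∎

**Claim 2.** Let $x\in\mathcal R_\eta(A)$. There is a vector $\lambda$ with $\|\lambda\|^2\le N/\sigma_r^2$ such that every $u$ with $Q_x(u)\le Q_x(0)$ satisfies
$$\eta\omega_{\min}\|u\|_1+\mu\|\lambda+Au/\mu\|^2\le N\rho_1+\mu\|\lambda\|^2.$$

*Proof of Claim 2.* Choose $p\in\mathcal K_\eta(x)\cap\operatorname{ran}A^\top$. Since $\|p\|_\infty\le1$, the least-norm solution of $A^\top\lambda=p$ obeys the stated bound. In $\phi_n$, bound the terms with $a_l\ne x_n$ from below by their tangents at $x_n$. Of the remaining nonnegative terms, keep only $i=1$. Then
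$$\begin{aligned}\phi_n(x_n+t)-\phi_n(x_n)&\ge m_nt+\theta_1w_n(|t|-\rho_1/2)\\&\ge p_nt+\tfrac12\eta\omega_{\min}|t|-\tfrac12\rho_1,\end{aligned}$$
where we used $|p_n-m_n|\le(1-\eta)w_n$. Summing over $n$ yields
$$0\ge2\big(Q_x(u)-Q_x(0)\big)\ge2\langle\lambda,Au\rangle+\eta\omega_{\min}\|u\|_1-N\rho_1+\|Au\|^2/\mu.$$
Completing the square proves the claim. ∎

Under (9), Claim 2 gives $\|u\|_\infty\le\|u\|_1\le d/4$ for a minimizer of $Q_x$. Claim 1 then proves (b).

(c) Take $\eta$ with $\mathcal R_\eta(A)=\mathcal R(A)$, and combine (a) and (b). ∎

## Appendix D: Proof of Theorem 3

Let $p_1,\dots,p_N$ be affine functions on a $j$-dimensional affine space $E$. The *thresholds* $c_{1,n}<\dots<c_{L-1,n}$ cut $\mathbb R$ into $L$ open intervals. A *region* is a nonempty subset of $E$ obtained by prescribing one such interval for each $p_n$. Let $\nu_N(E)$ be the number of regions.

**Claim 3.** We have $\nu_N(E)\le V_N(j)$. Equality holds under the following two conditions.

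- (G1) Any $j$ or fewer of the linear parts of the $p_n$ are linearly independent.
- (G2) At no point of $E$ do more than $j$ of the $p_n$ take threshold values.

*Proof of Claim 3.* The cases $N=0$ and $j=0$ are immediate. Let $N,j\ge1$. If $p_N$ is constant, which (G1) excludes, then $\nu_N(E)\le\nu_{N-1}(E)$.

Otherwise put $E_k:=\{p_N=c_{k,N}\}$. A region of $p_1,\dots,p_{N-1}$ is open and convex. If it meets $i$ of these parallel hyperplanes, it splits into $i+1$ regions. Therefore
$$\nu_N(E)=\nu_{N-1}(E)+\sum_{k=1}^{L-1}\nu_{N-1}(E_k).$$
Conditions (G1) and (G2) pass to $p_1,\dots,p_{N-1}$ on $E$ and on each $E_k$. The claim follows by induction from $V_N(j)=V_{N-1}(j)+(L-1)V_{N-1}(j-1)$. ∎

Now take $E=\operatorname{ran}A^\top$ with its coordinate functions.

(a) Distinct members of $\mathcal R(A)$ determine distinct regions, so $|\mathcal R(A)|\le V_N(r)$. This is less than $L^N$ when $r<N$. When $r=N$, the space $E$ meets every cell.

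(b) The weights $\omega^{(s)}$ multiply the thresholds by $s$ and keep the outer slopes at $\pm1$. Choose one point in each region for $\omega$ and multiply it by $s$. For small $s$, these points lie in $E\cap(-1,1)^N$, and hence in distinct cells for $\omega^{(s)}$. So $|\mathcal R(A)|=\nu_N(E)$ for small $s$.

The assumption on $A$ is (G1). Any $r+1$ coordinate functions satisfy a nontrivial linear relation on $E$. The normalized weights parametrize the thresholds affinely and bijectively. Hence (G2) fails only on finitely many hyperplanes of weights, which proves the equality for almost every $\omega$.

For arbitrary $\omega$, choose a linear functional $\ell$ on $E$ outside the span of any $r-1$ coordinate functions. Only finitely many points of $E$ have $r$ or more coordinates at thresholds. Choose a level set $E'$ of $\ell$ that avoids them. Then $E'$ satisfies (G1) and (G2) with $j=r-1$, and $\nu_N(E)\ge\nu_N(E')=V_N(r-1)$. ∎

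## Appendix E: Proof of Theorem 4

(c)⇒(b) follows from Fact 1.

(b)⇒(a). Suppose that distinct candidates $\xi,\xi'$ satisfy $A\xi=A\xi'$. Then $\Theta$ is convex on the line through them, so it cannot have two strict local minimizers there.

(a)⇒(c). The function $\Gamma$ is real-valued and coercive. It is convex, as the partial minimum of a jointly convex function. Put
$$\mathfrak Lx:=(x,x,x),\qquad B(v_0,v_1,v_2):=(Gv_1,Gv_2)/\sqrt2,$$
$$\Psi(v_0,v_1,v_2):=\Gamma(v_0)+\tfrac12\|v_1-a_1\mathbf 1\|_1+\tfrac12\|v_2-a_L\mathbf 1\|_1.$$
Then $\Theta_{\rm all}=\Psi_B\circ\mathfrak L$. Since $\mathfrak L^\top B^\top B\mathfrak L=G^\top G$, condition (6) holds.

Write $(\|\cdot\|_1)_G(z)=\|z\|_1-W(z)$, where
$$W(z)=\min_{z'}\big[\|z-z'\|_1+\tfrac12\|Gz'\|^2\big].$$
The function $W$ is $1$-Lipschitz for the $\ell_1$-norm. It equals $\frac12\|Gz\|^2$ whenever $\|G^\top Gz\|_\infty\le1$, because $z'=z$ is then optimal.

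**(Case 1: $x\notin\mathcal C$)** Suppose $x_n>a_L$, and decrease $x_n$ by $t\in(0,x_n-a_L]$. Then $\Gamma$ decreases by exactly $t$. In each GME term the $\ell_1$-norm decreases by $t$, and $W$ changes by at most $t$. So $\Theta_{\rm all}$ strictly decreases. The case $x_n<a_1$ is symmetric. Thus there is no local minimizer outside $\mathcal C$, and projecting onto $\mathcal C$ never increases $\Theta_{\rm all}$.

**(Case 2: $x\in\mathcal C$)** On $\mathcal C$, the sum $\|x-a_1\mathbf 1\|_1+\|x-a_L\mathbf 1\|_1$ is constant. By the choice of $b$, we have on $\mathcal C$
$$\Theta_{\rm all}=\Gamma-q+\text{const},\qquad\|\nabla q\|_\infty<1.$$

Let $\pi$ be optimal for $\Gamma(x)$. We show that $\mathbb E_\pi\xi=x$. If $\mathbb E_\pi\xi_n<x_n$, some atom $\xi$ has $\xi_n<a_L$. Move a small mass $t$ from $\xi$ to the candidate obtained by replacing $\xi_n$ with $a_L$. The $\ell_1$-term drops by $t(a_L-\xi_n)$, while $\mathbb E_\pi q$ rises by less. This contradicts optimality. The reverse inequality is excluded in the same way.

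Jensen's inequality now gives $\Gamma(x)=\mathbb E_\pi q(\xi)\ge q(x)$. For a candidate, the point mass gives $\Gamma(x)\le q(x)$. Together with Case 1, this shows that every candidate is a global minimizer.

If $x$ is not a candidate, then $\pi$ has two distinct atoms $\xi,\xi'$. Put $h:=\xi-\xi'$, so that $Gh\ne0$ by (a). Transferring a small mass $t$ between the atoms in either direction shows that $x\pm th\in\mathcal C$ and $\Gamma(x+th)+\Gamma(x-th)\le2\Gamma(x)$. Hence
$$\Theta_{\rm all}(x+th)+\Theta_{\rm all}(x-th)\le2\Theta_{\rm all}(x)-t^2\|Gh\|^2.$$
So $x$ is not a local minimizer. The local minimizers therefore form the finite set $\mathfrak A^N$, and they are all isolated.

**(Size of the linear program)** Write $\xi=(\xi_1,\dots,\xi_r,\zeta)$ with $\zeta\in\mathfrak A^{N-r}$. Because $G=b[I_r\ U]$, the value $q(\xi)$ is a sum of $r$ terms, and the $n$th depends only on $(\xi_n,\zeta)$. Both $\mathbb E_\pi q(\xi)$ and $\mathbb E_\pi\xi$ are thus linear in the $rL^{N-r+1}$ marginal probabilities of the pairs $(\xi_n,\zeta)$.

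Nonnegative arrays are such marginals exactly when they induce one common probability distribution of $\zeta$. For sufficiency, take the $\xi_n$ conditionally independent given $\zeta$. These constraints are linear, and the $\ell_1$-term needs $N$ further variables. ∎

## Appendix F: Proof of Theorem 5

We condition on $x:=x^\star$ and write $\omega_l$ for the weights. For any fixed tolerance, all letter frequencies of $x$ are within that tolerance of $1/L$, except with probability $Ce^{-cN}$. We consider only such $x$.

**(a)** Put $P:=\{n:x_n=a_L\}$ and $z:=x-a_L\mathbf 1$. We may assume that $P$ and $P^c$ each have at least $N/(2L)$ elements.

Let $v$ minimize $\omega_L\|v\|_1+\frac t2\|A(z-v)\|^2$, and put $\lambda:=tA(z-v)$. The optimality condition is $A^\top\lambda\in\omega_L\partial\|v\|_1$. It shows that $\lambda$ is the projection of $tAz$ onto the polyhedron
$$\{\lambda':|\langle A_n,\lambda'\rangle|\le\omega_L\ \forall n\},$$
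and that $v$ is supported on the active set $\Lambda:=\{n:|\langle A_n,\lambda\rangle|=\omega_L\}$.

The $L$th summand of $S$ has gradient $A^\top\lambda$. Every partial derivative of the $l$th summand is at most $\omega_l$. If $\langle A_n,\lambda\rangle=-\omega_L$ for some $n\in P$, then $\partial_nS(x)\le c_{L-1,n}$, and $x$ is not designated by Theorem 1(a). We show that such an $n$ exists with the required probability.

*Step 1: $\lambda$ is large.* Let $\alpha_0\le\min\{\delta/2,1/(4L)\}$, and fix $T$ with $|T|\le\alpha_0N$. The squared distance from $Az$ to $\operatorname{span}\{A_n:n\in T\}$ is distributed as $\|z_{T^c}\|^2\chi^2_{M-|T|}/M$. Here $\|z_{T^c}\|^2\ge d^2N/(4L)$. So this squared distance is at least $d^2N/(16L)$, except with probability $e^{-M/32}$.

For small $\alpha_0$, a union bound makes this hold for all such $T$, except with probability $e^{-cN}$. If $|\Lambda|\le\alpha_0N$, it follows that $\|\lambda\|\ge t_0d\sqrt{N/(16L)}$. Otherwise $\|A\|\,\|\lambda\|\ge\omega_L\sqrt{\alpha_0N}$. By Fact 2(a), there is a constant $c_0>0$ such that $\|\lambda\|\ge c_0\sqrt N$, except with probability $Ce^{-cN}$.

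*Step 2: many constraints in $P$ are active.* For $T\subset P$, let $\lambda_T$ be the projection of $tAz$ under only the constraints indexed by $P^c\cup T$. Since $z_P=0$, it is independent of the columns indexed by $P\setminus T$.

If $\Lambda\cap P=T$, then $\lambda=\lambda_T$ and $|\langle A_n,\lambda_T\rangle|<\omega_L$ for all $n\in P\setminus T$. Given $\lambda_T$ with $\|\lambda_T\|\ge c_0\sqrt N$, these inequalities are independent events. Each has probability at most a constant $p_0<1$. Therefore
$$\mathbb P\{\|\lambda\|\ge c_0\sqrt N,\ |\Lambda\cap P|\le\beta N\}\le(e/\beta)^{\beta N}p_0^{N/(2L)-\beta N}\le e^{-cN}$$
for a small constant $\beta>0$.

*Step 3: their signs are random.* Changing the signs of columns indexed by $P$ preserves the law of $A$. It leaves $Az$, $\lambda$ and $\Lambda$ unchanged. Hence the probability that $|\Lambda\cap P|>\beta N$ and $\langle A_n,\lambda\rangle=+\omega_L$ for all $n\in\Lambda\cap P$ is at most $2^{-\beta N}$. This proves (a).

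**(b)** *Step 1: a constant margin.* Let
$$\mathcal D:=\{h:\langle p,h\rangle\le0\ \ \forall p\in\mathcal K_\eta(x)\}.$$
If $x\notin\mathcal R_\eta(A)$, strict separation gives a nonzero vector in $\mathcal D\cap\ker A$.

Write $\mathcal K_\eta(x)=\prod_nI_n$ for the weights $\omega^{(s)}$. Since $s^{-1/2}\mathcal K_\eta(x)\subset\mathcal D^\circ$,
$$\mathbb E\operatorname{dist}^2(g,\mathcal D^\circ)\le\sum_n\mathbb E\operatorname{dist}^2(g_n,s^{-1/2}I_n).$$
First take $\eta=0$ and let $s\to0$. The interval $s^{-1/2}I_n$ tends to $\{0\}$ for an inner letter, and to a half-line with endpoint $0$ for $a_1$ and $a_L$. By dominated convergence, the corresponding expectations tend to $1$ and $1/2$. Their average over the alphabet tends to $1-1/L<\delta$.

Fix a small $s$, then a small $\eta>0$, and then a small frequency tolerance. The sum is then at most $\delta'N$ for a constant $\delta'<\delta$. By Fact 3, $x\in\mathcal R_\eta(A)$ except with probability $Ce^{-cN}$. Let $\Omega$ be the event that this inclusion and the conclusions of Fact 2 hold.

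*Step 2: leaving out one coordinate.* Let $u$ minimize $Q_x$. Fix $n$, and let $u'$ minimize $Q_x$ subject to $u_n'=0$. The vector $\lambda':=Au'/\mu$ is unique, by strict convexity of the quadratic term in $Au'$. It does not depend on $A_n$.

Claim 2 applies to both $u$ and $u'$. As $\rho_1=\mu$, on $\Omega$ it gives
$$\|u\|_1,\ \|u'\|_1\le C_1\mu N,\qquad\|\lambda'\|\le C_1\sqrt N,$$
with $C_1$ independent of $\kappa$. Set $\kappa:=\max\{1,2C_1/\alpha\}$, with $\alpha$ from Fact 2, and require $\kappa\mu_0\le d/2$. The set
$$T:=\{j:\max(|u_j|,|u_j'|)>\kappa\mu\}$$
then has at most $\alpha N$ elements.

Put $h:=u-u'$. We have $\nabla Q_x(u)=0$. The only possibly nonzero entry of $\nabla Q_x(u')$ is the $n$th, which equals $m_n+\langle A_n,\lambda'\rangle$. On $[x_j-\kappa\mu,x_j+\kappa\mu]$, the second scale makes $\phi_j$ strongly convex with modulus $\eta\omega_{\min}/(4\kappa\mu)$. Hence
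$$\begin{aligned}-\big(m_n+\langle A_n,\lambda'\rangle\big)u_n&=\langle\nabla Q_x(u)-\nabla Q_x(u'),h\rangle\\&\ge\frac{\|Ah\|^2}{\mu}+\frac{\eta\omega_{\min}}{4\kappa\mu}\|h_{T^c}\|^2.\end{aligned}$$
Fact 2 gives $\|h_T\|\le2\|Ah\|+2\|A\|\,\|h_{T^c}\|$. So the right-hand side is at least $c\|h\|^2/\mu\ge cu_n^2/\mu$. On $\Omega$ we obtain
$$|u_n|\le C\mu\big(1+|\langle A_n,\lambda'\rangle|\big).$$

Given the other columns, $\langle A_n,\lambda'\rangle$ is a centered Gaussian variable with variance $\|\lambda'\|^2/M$. This variance is at most $C_1^2/\delta$ whenever $\|\lambda'\|\le C_1\sqrt N$. For sufficiently small $\mu_0$, it follows that
$$\mathbb P\big(\Omega\cap\{|u_n|>d/4\}\big)\le2e^{-c/\mu^2}.$$
A union bound over $n$ and Claim 1 complete the proof. ∎
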